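# Local Maximizers Compute the Structured Singular Value of Random Matrices with Large Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Tits expressed the structured singular value $\mu$ as the global maximum of a smooth problem and asked whether that maximum is easy to reach. We consider an $n\times n$ complex Gaussian matrix and $m$ nonrepeated full complex blocks, all of size much larger than $n^{3/5}$. This permits any $m=o(n^{2/5})$. With probability tending to one, the inequality-constrained form of their problem has a single local maximizer up to phase, and no other nonzero second-order stationary point.

In the same setting we determine when $\mu$ equals its diagonal scaling bound, as their test of global optimality assumes. If $m/n^{1/3}\to c$, the probability of equality tends to the probability that the first gap of the Airy point process exceeds $2^{2/3}c/3$. Thus, for equal blocks with $n^{1/3}\ll m\ll n^{2/5}$, every local maximizer gives $\mu$ exactly, while the convex bound does not. Both results follow from a theorem on matrices with uniformly random singular vectors and prescribed singular values having a square-root edge and a small top gap.

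## 1. Introduction and preliminaries

Doyle's structured singular value [1] measures the robustness of a feedback loop against block-diagonal perturbations. Fan and Tits [2] characterized it as the *global* maximum of a smooth problem. We show that, for typical matrices with large blocks, any *local* maximum will do.

We write $M^H$ for the conjugate transpose, $\bar\sigma(M)=\|M\|$ for the largest singular value and $\|M\|_F$ for the Frobenius norm. A *block-structure* is a list $(k_1,\dots,k_m)$ of positive integers with sum $n$; we take $m\ge2$. Let $P_i$ be the orthogonal projection onto the $i$th group of $k_i$ coordinates, and put

$$p_i=k_i/n,\qquad k_{\min}=\min_i k_i,\qquad \mathcal D=\Big\{\sum_i d_iP_i : d_i>0\Big\}.$$

Derivatives on complex spaces are taken in the real sense.

**Definition 1.1.** The number $\mu(M)$ is the reciprocal of the least $\bar\sigma(\Delta)$ among complex block-diagonal $\Delta$, with block sizes $k_i$, such that $\det(I+M\Delta)=0$. It is zero if no such $\Delta$ exists. The *scaling bound* is

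$$\bar\mu(M)=\inf_{D\in\mathcal D}\bar\sigma(DMD^{-1}).$$

**Fact 1.1** [1]. One has $\mu(M)\le\bar\mu(M)\le\bar\sigma(M)$, and $\mu(M)=\bar\mu(M)$ if $m\le3$.

**Fact 1.2** [2, Theorem 2.1]. The problem

$$\max_{x\in\mathbb C^n}\{\|Mx\| : \|P_ix\|\,\|Mx\|\le\|P_iMx\|,\ i=1,\dots,m\}\tag{P}$$

attains its maximum, which equals $\mu(M)$. The same holds with equality constraints.

Theorem 4.1 of [2] turns the multipliers of (P) into an optimal scaling, and hence into a test of global optimality. It assumes that (i) the maximizer is unique up to phase and regular, and (ii) $\mu=\bar\mu$ with the infimum attained. Here *regular* means that the functions

$$g_i(x)=\|P_ix\|^2\|Mx\|^2-\|P_iMx\|^2$$

have linearly independent gradients.

The equality $\mu=\bar\mu$ can fail for four blocks [3]. It holds for real matrices with up to five blocks [4] and for nonnegative matrices [5]. In general $\bar\mu/\mu$ is unbounded [6], and computing $\mu$ is NP-hard [7]. Local methods such as those in [3, 8] give lower bounds without a general guarantee of global optimality.

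For other random quadratically constrained programs, exactness of semidefinite relaxations is studied in [9, 10]. The absence of non-global local optima is known for phase synchronization [11] and matrix sensing [12], under conditions on the noise or the measurements. We know of no earlier result of either kind for $\mu$ of a random matrix.

Section 2 states the results. Section 3 reduces (P) to a problem on the leading singular subspace, and Section 4 analyzes the reduced problem. Section 5 treats Gaussian matrices. The propositions of Sections 2, 3 and 4 are proved in Appendices A, B and C.

## 2. Local maximizers of the smooth problem

For $z>0$ and $d\in\mathbb R^m$, put

$$Q_i(z)=M^HP_iM-zP_i,\qquad q_i(x,z)=x^HQ_i(z)x,\qquad H(d,z)=\sum_i d_iQ_i(z).$$

A vector $x$ is feasible for (P) exactly when $q_i(x,\|Mx\|^2)\ge0$ for all $i$.

**Definition 2.1.** A feasible $x$ with $z=\|Mx\|^2>0$ is a *second-order point* if there is a nonzero $d\ge0$ such that $H(d,z)x=0$ and $h^HH(d,z)h\le0$ whenever

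$$\operatorname{Re}h^HM^HMx=0,\qquad \operatorname{Re}h^HQ_i(z)x=0\quad(i=1,\dots,m).\tag{2.1}$$

Since $\nabla g_i(x)=2(\|P_ix\|^2M^HMx-Q_i(z)x)$, these are the Kuhn–Tucker conditions for the squared problem, up to scaling of $d$, together with the usual weak second-order necessary condition.

The first proposition holds for every matrix. It is an index bound of the kind proved by Arutyunov [13].

**Proposition 2.1.** Let $x$ be a local maximizer of (P) with $z=\|Mx\|^2>0$. Then $\min_i q_i(\cdot,z)\le0$ near $x$. Moreover, there is a nonzero $d\ge0$ such that $H(d,z)x=0$ and $H(d,z)$ has at most $(m-1)/2$ positive eigenvalues.

Now consider a sequence of block-structures with $n\to\infty$ and

$$k_{\min}/n^{3/5}\to\infty.\tag{2.2}$$

Let $M=U\Sigma V^H$, where $U,V$ are independent Haar unitary matrices and

$$\Sigma^2=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_1\ge\dots\ge\lambda_n>0.$$

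For a fixed $c_0\ge1$, assume the square-root edge condition

$$c_0^{-1}\le\lambda_1\le c_0,\qquad c_0^{-1}(j/n)^{2/3}\le\lambda_1-\lambda_j\le c_0(j/n)^{2/3}\quad(n^{1/4}\le j\le n).\tag{2.3}$$

Define

$$\gamma=\lambda_1-\lambda_2,\qquad \kappa=\frac{\lambda_1}{n}\sum_{j>n^{2/5}}\frac{\lambda_1+\lambda_j}{\lambda_1-\lambda_j},\qquad \beta=\frac{\lambda_1^2(m-1)}{2\kappa n},\qquad \eta=n^{-27/40}.$$

By (2.3), $\kappa$ lies between two positive constants. Note that $\eta=o(n^{-2/3})$.

**Theorem 2.1.** There is a constant $C_*$, depending only on $c_0$, with the following property. Assume (2.2), (2.3) and $\gamma\ge C_*\eta$. With probability tending to one, uniformly in $\Sigma$:

(a) There is a unit vector $x^*$ such that the set of local maximizers of (P) and the set of second-order points both equal $\{\theta x^*:|\theta|=1\}$. The point $x^*$ is regular, all constraints are active there, and its multipliers $d_i$ are positive.

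(b) $|\mu(M)^2-(\lambda_1-\beta)|\le C_*\eta$.

(c) If $\gamma\ge2\beta+C_*\eta$, then $\mu(M)=\bar\mu(M)$, and $D=\sum_i d_i^{1/2}P_i$ attains the infimum. If $\gamma\le2\beta-C_*\eta$, then $\mu(M)<\bar\mu(M)$.

For these matrices, part (a) replaces the global maximum in Fact 1.2 by any local maximum. It also proves assumption (i) of [2, Theorem 4.1]. Part (c) decides assumption (ii) outside a window of width $O(\eta)$.

**Theorem 2.2.** Let $M$ have independent centered complex Gaussian entries of variance $1/n$, and assume (2.2). With probability tending to one, conclusion (a) holds and

$$\mu(M)=\bar\sigma(M)-\Big(\frac16+o(1)\Big)\frac{m-1}{n}+O(\eta).\tag{2.4}$$

If also $m/n^{1/3}\to c\in[0,\infty]$, then

$$\Pr\{\mu(M)=\bar\mu(M)\}\longrightarrow\Pr\Big\{\xi_1-\xi_2>\frac{2^{2/3}}{3}\,c\Big\},\tag{2.5}$$

where $\xi_1>\xi_2$ are the two largest points of the determinantal Airy point process. The limit is $1$ for $c=0$ and $0$ for $c=\infty$.

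**Remark 2.1.** Conclusion (a) cannot hold for all matrices, however large the blocks are. For $M=P_1+2P_2$ with $m=2$, a unit vector in the first block is a local maximizer of value $1$, whereas $\mu(M)=2$.

## 3. Reduction to the leading singular subspace

From now on $n$ is large. The letter $C$ and the constants in $O(\cdot)$ depend only on $c_0$. Set

$$r=\lfloor n^{2/5}\rfloor,\qquad r_0=\lfloor n^{1/4}\rfloor,\qquad s=n^{-3/10},\qquad \delta=n^{-1/10},$$

$$\omega=\min\{k_{\min}/n^{3/5},\log n\}^{1/10},\qquad \rho=n^{-1/5}\omega^{-2},\qquad J=\Big[\lambda_1-\frac{n^{-2/5}}{2c_0},\lambda_1\Big].$$

Then $\omega\to\infty$, $m\le n^{2/5}\omega^{-10}\le r$, $\beta\le Cs^2$, $s=o(\rho)$ and $\omega\delta s^2\le\eta$.

We normalize multipliers by $\sum p_id_i=1$ and write $d=\mathbf1+t$, where

$$t\in\mathcal T=\Big\{t\in\mathbb R^m:\sum p_it_i=0\Big\},\qquad \langle t,t'\rangle=\sum p_it_it_i',\qquad |t|^2=\langle t,t\rangle.$$

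The matrix $T=\sum t_iP_i$ has trace zero and $\|T\|\le n^{1/5}|t|$. In particular, $\mathbf1+t>0$ when $|t|\le\rho$. We have

$$V^HH(\mathbf1+t,z)V=\Lambda-zI+K(t),\qquad K(t)=\Sigma U^HTU\Sigma-zV^HTV.$$

Partition $\Lambda$, $\Sigma$ and $K$ according to $\mathbb C^r\oplus\mathbb C^{n-r}$, and write $U=[U_1\ U_2]$, $V=[V_1\ V_2]$. For $z\in J$ and $j>r$, (2.3) gives $z-\lambda_j\ge(\lambda_1-\lambda_j)/2$. Define

$$B=(zI-\Lambda_2)^{-1/2},\qquad N(t)=BK_{22}(t)B,\qquad Y(t)=BK_{21}(t),$$

$$W(t)=\lambda_1(U_1^HTU_1-V_1^HTV_1).$$

For $v\in\mathbb C^r$, define $a(v)\in\mathcal T$ by $\langle a(v),t\rangle=v^HW(t)v$. Let $\Pi$ project $\mathbb C^r$ onto its first $r_0$ coordinates, and let $\Pi^\perp=I-\Pi$.

**Proposition 3.1.** Under (2.2) and (2.3), the following hold with probability $1-o(1)$, uniformly in $\Sigma$, for all $z\in J$ and $t\in\mathcal T$:

(i) $\|W(t)\|\le Cs|t|$ and $\|K_{11}(t)-W(t)\|\le C\delta s|t|$;

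(ii) $\|N(t)\|\le\omega n^{1/5}|t|$;

(iii) $\|Y(t)^HY(t)-\kappa|t|^2I\|\le C\delta|t|^2$;

(iv) $\big|\langle a(v),a(h)\rangle-4\kappa\beta|v^Hh|^2\big|\le C\eta$ for all unit $v,h\in\operatorname{ran}\Pi$.

Estimate (iv) plays the role of the restricted isometry property in [12]. The rest of Sections 3 and 4 is deterministic and assumes (i)–(iv).

We eliminate the last $n-r$ coordinates by a Lyapunov–Schmidt reduction. For $z\in J$ and $|t|\le\rho$, we have $\|N(t)\|\le1/\omega$. Hence the lower right block $-B^{-1}(I-N(t))B^{-1}$ of $V^HH(\mathbf1+t,z)V$ is negative definite. Its Schur complement is

$$S(t)=\Lambda_1-zI+K_{11}(t)+Y(t)^H(I-N(t))^{-1}Y(t).$$

For $x=V_1v+V_2w$, it follows that

$$x^HH(\mathbf1+t,z)x\le v^HS(t)v,\tag{3.1}$$

with equality exactly at $w=w(v,t):=B(I-N(t))^{-1}Y(t)v$.

**Proposition 3.2.** Fix $z\in J$. For $v\ne0$, the minimum

$$\Phi(v)=\min_{|t|\le\rho}v^HS(t)v$$

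is attained at a unique $t(v)$, which is smooth in $v$. Put $x(v)=V_1v+V_2w(v,t(v))$. Then $\Phi(\theta v)=|\theta|^2\Phi(v)$ and $x(\theta v)=\theta x(v)$ for complex $\theta\ne0$, and the following hold.

(a) $q_i(x(v),z)=p_i\Phi(v)$ for all $i$, and $\nabla\Phi(v)=2S(t(v))v$.

(b) Suppose $x=V_1v+V_2w\ne0$ and all $q_i(x,z)\ge0$. Then $v\ne0$ and $\Phi(v)\ge0$, with equality only if $x=x(v)$. If also $H(\mathbf1+t,z)x=0$ for some $|t|\le\rho$, then $t=t(v)$, $x=x(v)$ and $S(t)v=0$.

(c) For unit $v$,

$$t(v)=-\frac{a(v)}{2\kappa}+O(\omega\delta s),\qquad S(t(v))=\Lambda_1-zI-\frac{W(a(v))}{2\kappa}+\frac{|a(v)|^2}{4\kappa}I+O(\eta).$$

(d) The function $\psi(v)=\Phi(v)-v^H(\Lambda_1-zI-\beta I)v$ satisfies $\|\nabla^2\psi(v)\|\le Cs^2$. If $\|\Pi^\perp v\|\le\omega\delta\|v\|$, then $\|\Pi\,\nabla^2\psi(v)\,\Pi\|\le C\eta$.

The next proposition places every relevant multiplier within the range of this reduction.

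**Proposition 3.3.** Let $t\in\mathcal T$, $\mathbf1+t\ge0$ and $0<z\le\lambda_1$. If $H(\mathbf1+t,z)$ has at most $m$ positive eigenvalues, then $|t|<\rho$ and $z\in J$.

## 4. Properties of the reduced problem

In both propositions of this section, $C_*$ is sufficiently large, $\gamma\ge C_*\eta$ and $z\in J$. The unit vector $v$ satisfies

$$\Phi(v)=0,\qquad \nabla\Phi(v)=0,\qquad \nabla^2\Phi(v)\preceq0.\tag{4.1}$$

The constants $C$ do not depend on $C_*$.

**Proposition 4.1.** One has $\Phi<0$ outside the complex line $\mathbb Cv$. Moreover,

$$|\lambda_1-z-\beta|\le C\eta,\qquad \|\Pi^\perp v\|\le C\delta,\qquad 1-|v_1|^2\le C\eta/\gamma.\tag{4.2}$$

**Proposition 4.2.** If $\gamma\ge2\beta+C_*\eta$, then $S(t(v))\preceq0$. If $\gamma\le2\beta-C_*\eta$, then $S(t(v))$ has a positive eigenvalue.

*Proof of Theorem 2.1.* Let $x^*$ be a global maximizer. Since $M$ is invertible, $\mu(M)>0$. The points $\varepsilon x^*$, $0<\varepsilon<1$, are feasible, so $0$ is not a local maximizer.

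Let $x$ be a local maximizer or a second-order point, and put $z=\|Mx\|^2$. Then $0<z\le\mu(M)^2\le\lambda_1$. There is a multiplier $d=\mathbf1+t\ge0$ such that $H(d,z)x=0$ and $H(d,z)$ has at most $m$ positive eigenvalues. For a local maximizer this follows from Proposition 2.1. For a second-order point it holds because (2.1) has real codimension at most $m+1$.

Propositions 3.3 and 3.2 now give $z\in J$, $d>0$, $x=x(v)$ and $t=t(v)$, where $v=V_1^Hx$. They also give $\Phi(v)=0$, $\nabla\Phi(v)=0$ and $q_i(x,z)=0$ for all $i$.

We claim that $\nabla^2\Phi(v)\preceq0$. For a local maximizer, Propositions 2.1 and 3.2(a) show that $\Phi\le0$ near $v$. For a second-order point, take $u\in\mathbb C^r$ and put $y(\varepsilon)=x(v+\varepsilon u)$ and $h=y'(0)$. Then

$$q_i(y(\varepsilon),z)=p_i\Phi(v+\varepsilon u),\qquad y(\varepsilon)^HH(d,z)y(\varepsilon)=\Phi(v+\varepsilon u).$$

Differentiating, and using $H(d,z)x=0$, gives

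$$\operatorname{Re}h^HQ_i(z)x=0,\qquad 2h^HH(d,z)h=\nabla^2\Phi(v)[u,u].$$

Adding a real multiple of $x$ to $h$ preserves these identities and achieves (2.1). The claim follows.

Thus $v/\|v\|$ satisfies (4.1). By Propositions 4.1 and 3.2(b), every vector with all $q_i(\cdot,z)\ge0$ lies in $\mathbb Cx$. This applies to $x^*$, since $z\le\mu(M)^2$. Hence all $q_i(x^*,z)$ vanish, and

$$0\le\sum_iq_i(x^*,\mu(M)^2)=(z-\mu(M)^2)\|x^*\|^2.$$

Therefore $z=\mu(M)^2$ and $x=\theta x^*$ with $|\theta|=1$. Summing the equalities $q_i(x,z)=0$ gives $\|x\|=1$. Part (b) follows from (4.2).

For regularity, suppose $\sum c_i\nabla g_i(x)=0$. Pairing with $x$ gives $\sum c_i\|P_ix\|^2=0$, and then $H(c,z)x=0$. For small $\varepsilon$, Proposition 3.2(b) applies to the normalization of $d+\varepsilon c$ and shows that it equals $d$. So $c$ is proportional to $d>0$, which forces $c=0$. A regular maximizer satisfies the usual second-order necessary conditions, so (a) is proved.

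If $\gamma\ge2\beta+C_*\eta$, Proposition 4.2 and (3.1) give $H(d,z)\preceq0$. This says $\bar\sigma(DMD^{-1})\le\mu(M)$ for $D=\sum d_i^{1/2}P_i$.

Conversely, suppose $\bar\mu(M)=\mu(M)$. A limit point of the normalized squares of a minimizing sequence of scalings gives a normalized $\tilde d\ge0$ with $H(\tilde d,z)\preceq0$. Since $x^HH(\tilde d,z)x=0$, we have $H(\tilde d,z)x=0$. Propositions 3.3 and 3.2(b) yield $\tilde d=d$, so $S(t(v))\preceq0$. Proposition 4.2 excludes this when $\gamma\le2\beta-C_*\eta$. ∎

## 5. Gaussian matrices and scope of the results

A Gaussian matrix can be realized as $U\Sigma V^H$ with $U,V,\Sigma$ independent and $U,V$ Haar. Let $\bar\lambda_j$ be the upper $j/n$ quantile of the density $\frac1{2\pi}\sqrt{(4-x)/x}$ on $(0,4)$. We use two known results on the eigenvalues of $M^HM$.

**Fact 5.1** [15, Theorem 2.10]. For each $\varepsilon>0$, with probability tending to one,

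$$|\lambda_j-\bar\lambda_j|\le n^{\varepsilon-2/3}j^{-1/3}\qquad\text{for all }j\le n/2.$$

**Fact 5.2** [16, Theorem 1]. The pair $2^{-4/3}n^{2/3}(\lambda_1-4,\lambda_2-4)$ converges in law to $(\xi_1,\xi_2)$. The gap $\xi_1-\xi_2$ has a density on $(0,\infty)$ [17].

*Proof of Theorem 2.2.* The difference $4-\bar\lambda_j$ is comparable to $(j/n)^{2/3}$. Fact 5.1 with $\varepsilon=1/10$, and monotonicity for $j>n/2$, therefore give (2.3) with an absolute $c_0$, with probability tending to one. Since $\eta=o(n^{-2/3})$, Fact 5.2 gives $\Pr\{\gamma\ge C_*\eta\}\to1$. Theorem 2.1 thus applies conditionally on $\Sigma$.

By (2.3), indices $j\le\varepsilon n$ contribute at most $C\varepsilon^{1/3}$ to $\kappa$. The Marchenko–Pastur law handles the remaining indices. Hence, in probability,

$$\kappa\to\frac4{2\pi}\int_0^4\frac{4+x}{\sqrt{x(4-x)}}\,dx=12,\qquad \frac{n\beta}{m-1}\to\frac23.$$

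Taking square roots in part (b) gives (2.4). Finally, $2^{-4/3}n^{2/3}(2\beta\pm C_*\eta)\to2^{2/3}c/3$ in probability. Part (c) and Fact 5.2 then give (2.5). ∎

For these matrices, an algorithm that converges to a second-order point of (P) computes $\mu$, whatever its starting point. We do not prove an iteration bound. The scale $n^{1/3}$ for exactness of the scaling bound is sharp by (2.5), although (2.4) shows that the gap remains small under (2.2). We do not claim that $n^{2/5}$ is the true limit for conclusion (a), and the theorems do not cover scalar blocks.

## Appendix A

*Proof of Proposition 2.1.* Suppose $y$ is near $x$ and all $q_i(y,z)>0$. For $z'$ slightly above $z$, the point $\sqrt{z'}\,y/\|My\|$ is feasible, near $x$, and has larger objective. Hence $f=\min_iq_i(\cdot,z)\le0$ on a closed ball around $x$, and $f(x)=0$.

Put $f_\nu=-\nu^{-1}\log\sum_ie^{-\nu q_i(\cdot,z)}$, so that $f-\nu^{-1}\log m\le f_\nu\le f$. Let $y_\nu$ maximize $f_\nu(y)-\|y-x\|^4$ on the ball. Then $\|y_\nu-x\|^4\le\nu^{-1}\log m$, so $y_\nu$ is interior for large $\nu$.

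Let $d^\nu$ be the probability vector proportional to $(e^{-\nu q_i(y_\nu,z)})_i$. Along a subsequence, $d^\nu\to d$. The first-order condition gives $H(d,z)x=0$ in the limit. The second-order condition reads

$$2h^HH(d^\nu,z)h-\nu\operatorname{Var}_{i\sim d^\nu}\big(2\operatorname{Re}h^HQ_i(z)y_\nu\big)\le12\|y_\nu-x\|^2\|h\|^2.$$

The variance vanishes on a real subspace of codimension at most $m-1$. Consequently $H(d,z)$ cannot be positive definite on a complex subspace of real dimension greater than $m-1$. ∎

## Appendix B

We use three standard tools.

*Concentration* [18, Theorem 5.17]. Let $f\ge0$ be an $L$-Lipschitz function, in Frobenius norm, of two independent $n\times n$ Haar unitaries. For $u\ge1$,

$$\Pr\big\{|f-(\mathbb Ef^2)^{1/2}|>CLu/\sqrt n\big\}\le2e^{-u^2}.\tag{B.1}$$

Taking first columns gives the same bound for independent uniform unit vectors.

*Nets* [19, Chapter 4]. The unit sphere of $\mathbb R^k$ has a $1/4$-net of size at most $9^k$. The norm of a quadratic form is at most twice its largest modulus on that net. For a function that is quadratic in each of two variables, we apply this twice.

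*Chevet's inequality* [19, Theorem 8.7.1, applied to real and imaginary parts]. Let $\Gamma$ be a standard complex Gaussian matrix and $\chi$ a standard complex Gaussian vector. For a bounded set $A$, put $\mathrm w(A)=\mathbb E\sup_{y\in A}|\chi^Hy|$ and $\operatorname{rad}A=\sup_{y\in A}\|y\|$. Then

$$\mathbb E\sup_{y\in A,\,y'\in A'}|y^H\Gamma y'|\le C\big(\mathrm w(A)\operatorname{rad}A'+\mathrm w(A')\operatorname{rad}A\big).\tag{B.2}$$

In particular, $\mathbb E\|X\Gamma X'\|\le C(\|X\|_F\|X'\|+\|X\|\|X'\|_F)$.

*Proof of Proposition 3.1.*

**Step 1: block norms.** For fixed unit $v$, the function $\|P_iU_1v\|$ is $1$-Lipschitz and has mean square $p_i$. Apply (B.1) with $u=C\sqrt r$, for all $i$ and all $v$ in a net. Since $s/\sqrt{p_i}\le\delta$, with probability $1-o(1)$,

$$\|p_i^{-1}U_1^HP_iU_1-I\|\le C\delta\qquad\text{for all }i.\tag{B.3}$$

The same holds for $V_1$.

**Step 2: estimates (i) and (iv).** For unit $y\in\mathbb C^n$, let $b(y)\in\mathbb R^m$ have entries $(\|P_iy\|^2-p_i)/\sqrt{p_i}$. Then $b(y)$ is orthogonal to $(\sqrt{p_i})_i$, and

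$$y^HTy=\sum_i\sqrt{p_i}\,t_ib_i(y).$$

Define $\tilde b$ by replacing $\|P_iy\|^2$ with $\min\{\|P_iy\|^2,4p_i\}$. This map is $4$-Lipschitz. For uniform $y$, (B.1) gives $\Pr\{b(y)\ne\tilde b(y)\}\le2me^{-k_{\min}/C}$. Both maps have norm at most $n$, so truncation changes the second moments below by $O(n^{-2})$. On the event (B.3), the two maps agree on all unit vectors in the ranges of $U_1$ and $V_1$.

Conjugation acts irreducibly on traceless matrices. Therefore, for Hermitian $X$,

$$\mathbb E(\operatorname{tr}TUXU^H)^2=\frac{n|t|^2}{n^2-1}\Big(\operatorname{tr}X^2-\frac{(\operatorname{tr}X)^2}{n}\Big).$$

Summing over an orthonormal basis of $\mathcal T$ gives, for unit $v,h$,

$$\mathbb E\|b(U_1v)\|^2=\frac{m-1}{n+1},$$

$$\mathbb E\|b(U_1v)\pm b(U_1h)\|^2=\frac{2(m-1)}n(1\pm|v^Hh|^2)+O(m/n^2).$$

Apply (B.1) to $\|\tilde b(U_1v)\|$ with $u=C\sqrt r$, on a net. With probability $1-o(1)$,

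$$\|U_1^HTU_1\|+\|V_1^HTV_1\|\le Cs|t|\qquad\text{for all }t.\tag{B.4}$$

Since $\|\Sigma_1-\sqrt{\lambda_1}I\|+|z-\lambda_1|\le Cn^{-2/5}$, this proves (i).

Next,

$$|a(v)\pm a(h)|=\lambda_1\|b(U_1v)\pm b(U_1h)-b(V_1v)\mp b(V_1h)\|.$$

The terms involving $U$ and those involving $V$ are independent and centered. So this quantity has mean square $8\kappa\beta(1\pm|v^Hh|^2)+O(m/n^2)$, which is $O(s^2)$.

Apply (B.1) to its truncated version with $u=C\sqrt{r_0}$, for $v,h$ in a net of the unit sphere of $\operatorname{ran}\Pi$. Its square then differs from the mean square by at most $Cs\sqrt{r_0/n}\le C\eta$. Polarization and the net bound give (iv).

**Step 3: estimate (iii).** Condition on $U_1,V_1$ satisfying (B.3) and (B.4). Fix $z$ and unit $t,v$. Then

$$Y(t)v=\alpha_1B\Sigma_2y_1-z\alpha_2By_2,$$

where $y_1,y_2$ are independent uniform unit vectors in $\mathbb C^{n-r}$, and

$$\alpha_1^2=\|TU_1\Sigma_1v\|^2-\|U_1^HTU_1\Sigma_1v\|^2=\lambda_1+O(\delta).$$

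Likewise $\alpha_2^2=1+O(\delta)$. The conditional mean square of $\|Y(t)v\|$ is

$$\frac1{n-r}\sum_{j>r}\frac{\alpha_1^2\lambda_j+\alpha_2^2z^2}{z-\lambda_j}=\kappa+O(\delta).$$

Indeed, replacing $z$ by $\lambda_1$ in the denominators costs at most

$$Cn^{-2/5}\,\frac1n\sum_{j>r}(n/j)^{4/3}\le Cn^{-1/5}.$$

The Lipschitz constant in $(y_1,y_2)$ is at most $C\|B\|\le Cn^{1/5}$. Thus (B.1) with $u=C\sqrt r$ gives deviation at most $C\delta$. Take a union over nets for $t$ and $v$, and over a grid of mesh $n^{-10}$ in $J$. The $z$-derivative of $\|Y(t)v\|^2$ is $O(n^2)$, so (iii) follows for all $z\in J$.

**Step 4: estimate (ii).** Let $F=\operatorname{diag}(0,(\lambda_1I-\Lambda_2)^{-1/2})$. By (2.3), $\|F\|\le Cn^{1/5}$ and $\|F\|_F\le C\sqrt n$. Both $B$ and $B\Sigma_2$ are bounded diagonal multiples of the lower block of $F$, uniformly in $z$. By Markov's inequality, it suffices to prove

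$$\mathbb E\sup_{|t|\le1}\|FU^HTUF\|\le Cn^{1/5}.\tag{B.5}$$

We compare $U$ with a Gaussian matrix through the polar decomposition, a device going back to Marcus and Pisier; see also [14]. Let $Z=UR$ be the polar decomposition of a complex Gaussian matrix with entry variance $1/n$. The factor $R$ is independent of $U$, and its law is invariant under conjugation. For traceless $X$, Schur's lemma gives

$$\mathbb E\,RXR=\alpha X,\qquad \alpha=\frac{\mathbb E(\operatorname{tr}R)^2-1}{n^2-1}\ge\frac1C.$$

The lower bound holds because $\operatorname{tr}R\ge\|Z\|_F^2/\|Z\|\ge n/C$ with probability at least $1/2$. Thus $\alpha U^HTU=\mathbb E[Z^HTZ\mid U]$.

For an independent copy $Z'$, we have $\mathbb E\,Z'^HTZ'=0$ and

$$Z^HTZ-Z'^HTZ'=Z_+^HTZ_-+Z_-^HTZ_+,\qquad Z_\pm=(Z\pm Z')/\sqrt2.$$

The pair $(Z_+,Z_-)$ has the law of $(Z,Z')$. Two applications of Jensen's inequality bound the left side of (B.5) by $C\,\mathbb E\sup_{|t|\le1}\|FZ^HTZ'F\|$. Conditionally on $Z$, (B.2) bounds this expectation by

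$$C\big(n^{-3/10}\,\mathrm w(A)+\operatorname{rad}A\big),\qquad A=\{TZFy:|t|\le1,\ \|y\|\le1\}.\tag{B.6}$$

We have $\operatorname{rad}A\le\max_i\|P_iZF\|/\sqrt{p_i}$. Each term has mean at most $C(\|F\|+p_i^{-1/2})\le Cn^{1/5}$. It is also $\|F\|/\sqrt{k_i}$-Lipschitz in $\sqrt nZ$. Gaussian concentration and $\log m\le k_{\min}$ give $\mathbb E\operatorname{rad}A\le Cn^{1/5}$.

Finally, $\sup_{|t|\le1}\|FZ^HT\chi\|$ is the norm of the matrix with columns $FZ^HP_i\chi/\sqrt{p_i}$. Given $\chi$, that matrix has the law of $F\Gamma\operatorname{diag}(\|P_i\chi\|/\sqrt{k_i})$, with $\Gamma$ of size $n\times m$. Since $\mathbb E\max_i\|P_i\chi\|/\sqrt{k_i}\le C$,

$$\mathbb E\,\mathrm w(A)\le C(\|F\|_F+\sqrt m\,\|F\|)\le C\sqrt n.$$

Substitution in (B.6) proves (B.5). ∎

*Proof of Proposition 3.2.* Write

$$S(t)=\Lambda_1-zI+W(t)+\kappa|t|^2I+E(t),\tag{B.7}$$

where

$$E=(K_{11}-W)+(Y^HY-\kappa|t|^2I)+Y^HN(I-N)^{-1}Y.$$

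The first term of $E$ is linear in $t$ and the second is quadratic. Both $Y$ and $N$ are linear, and $\|Y(t)\|\le C|t|$. Estimates (i)–(iii) therefore give, for $|t|\le\rho$,

$$\|\nabla^jE(t)\|\le C(\delta+\omega n^{1/5}|t|)(s+|t|)^{2-j},\qquad j=0,1,2.\tag{B.8}$$

Let $L(v,t)=v^HS(t)v$, with $v$ a unit vector. Then $L_{tt}=2\kappa I+o(1)$ throughout the ball, and $|L_t(v,0)|\le Cs$. So $L(v,\cdot)$ is strongly convex. Its minimizer satisfies $|t(v)|\le Cs<\rho$ and is its only critical point. Smoothness follows from the implicit function theorem, and the homogeneity statements follow from uniqueness.

(a) Since $w(v,t)$ maximizes the left side of (3.1),

$$L_t(v,t)[c]=\sum_ic_i\,q_i(V_1v+V_2w(v,t),z),\qquad c\in\mathcal T.\tag{B.9}$$

This vanishes at $t(v)$. Hence the vector $(q_i(x(v),z))_i$ is proportional to $(p_i)_i$. Summing with weights $1+t_i(v)$ identifies the factor as $\Phi(v)$. The gradient formula follows from $L_t=0$.

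(b) If $v=0$, then $\sum q_i(x,z)=w^H(\Lambda_2-zI)w<0$, a contradiction. Otherwise (3.1) gives

$$0\le x^HH(\mathbf1+t(v),z)x\le\Phi(v),$$

and $\Phi(v)=0$ forces $x=x(v)$.

If $H(\mathbf1+t,z)x=0$, positivity of $\mathbf1+t$ forces all $q_i(x,z)=0$. The block equations give $w=w(v,t)$ and $S(t)v=0$. By (B.9), $t$ is a critical point of $L(v,\cdot)$, so $t=t(v)$.

(c) At $t=t(v)$, (B.8) gives $\|\nabla^jE\|\le C\omega\delta s^{2-j}$. Stationarity reads $a(v)+2\kappa t(v)=O(\omega\delta s)$. Substitute this in (B.7), using $|a(v)|\le Cs$ and $\omega\delta s^2\le\eta$.

(d) Let $L^0$ be $L$ with $E$ omitted. Its minimum over $t$ is

$$\Phi^0(v)=v^H(\Lambda_1-zI)v-\frac{|a(v)|^2}{4\kappa\|v\|^2}.$$

For unit $v$, compare the derivatives of $L$ and $L^0$ at their respective minimizers. The blocks $vv$, $vt$ and $tt$ differ by $O(\omega\delta s^2)$, $O(\omega\delta s)$ and $O(\omega\delta)$, respectively. Both mixed blocks are $O(s)$. The formula $\nabla^2\Phi=L_{vv}-L_{vt}L_{tt}^{-1}L_{tv}$ and its analogue for $\Phi^0$ give

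$$\|\nabla^2(\Phi-\Phi^0)(v)\|\le C\eta.$$

The remaining part of $\psi$ is $-f(v)/(4\kappa\|v\|^2)$, where $f(v)=|a(v)|^2-4\kappa\beta\|v\|^4$ is a real quartic form. On the unit sphere, $|f|\le Cs^2$ by (i). On the unit sphere of $\operatorname{ran}\Pi$, $|f|\le C\eta$ by (iv).

By polarization, the derivatives of $f(v)/\|v\|^2$ of order at most three are $O(s^2)$ for $1/2\le\|v\|\le1$. Those of its restriction to $\operatorname{ran}\Pi$ are $O(\eta)$ there. If $v$ is a unit vector with $\|\Pi^\perp v\|\le\omega\delta$, moving from $\Pi v$ to $v$ changes the Hessian by $O(\omega\delta s^2)$. Both assertions follow by homogeneity. ∎

*Proof of Proposition 3.3.* Put $j_0=\lceil n^{2/5}\omega^{-10}\rceil+1$. Then $j_0>m$ and $n^{1/4}\le j_0\le r$. By (2.3), $\lambda_1-\lambda_{j_0}=o(\rho^2)$.

Take a level $z'\in J$ and $|t'|\le\rho$. By (B.7), (B.8) and (i), on the first $j_0$ coordinates,

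$$S(t')\succeq\big(\lambda_1-z'+\kappa|t'|^2-o(\rho^2)\big)I.$$

Hence $H(\mathbf1+t',z')$ has more than $m$ positive eigenvalues if either $|t'|=\rho$ or $z'=\min J$.

Suppose $\alpha=|t|/\rho\ge1$. Since $\mathbf1+t\ge0$ and $H(\mathbf1,\lambda_1)\preceq0$,

$$H(\mathbf1+t,z)\succeq H(\mathbf1+t,\lambda_1)=\alpha H(\mathbf1+t/\alpha,\lambda_1)-(\alpha-1)H(\mathbf1,\lambda_1)\succeq\alpha H(\mathbf1+t/\alpha,\lambda_1).$$

This contradicts the hypothesis, so $|t|<\rho$. If $z<\min J$, then $H(\mathbf1+t,z)\succeq H(\mathbf1+t,\min J)$, which is again a contradiction. ∎

## Appendix C

Let $G=\lambda_1I-\Lambda_1$. Its first diagonal entry is zero and the others are at least $\gamma$. Those beyond the first $r_0$ are at least $n^{-1/2}/c_0$.

Suppose a real quadratic form $f$ on $\mathbb C^r$ has norm $O(s^2)$, and its restriction to $\operatorname{ran}\Pi$ has norm $O(\eta)$. Since $s^4n^{1/2}\le\eta$,

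$$|f(h)|\le C\eta\|h\|^2+Cs^2\|h\|\,\|\Pi^\perp h\|\le\tfrac12h^H\Pi^\perp Gh+C\eta\|h\|^2.\tag{C.1}$$

*Proof of Proposition 4.1.* Put $\zeta=\lambda_1-z-\beta$, so that

$$\Phi(u)=-u^HGu+\zeta\|u\|^2+\psi(u).$$

Let $u$ be either $v$ or a global maximizer of $\Phi$ on the unit sphere, and put $\phi=\Phi(u)$. In both cases, $\nabla\Phi(u)=2\phi u$ and $\nabla^2\Phi(u)\preceq2\phi I$. Writing out the value, the Hessian in direction $e_1$, and the gradient, we obtain

$$u^HGu-\psi(u)=\zeta-\phi\le-\tfrac12\nabla^2\psi(u)[e_1,e_1],\tag{C.2}$$

$$Gu=(\zeta-\phi)u+\tfrac12\nabla\psi(u).\tag{C.3}$$

Homogeneity gives $\nabla\psi(u)=\nabla^2\psi(u)u$ and $2\psi(u)=\nabla^2\psi(u)[u,u]$. The first bound in Proposition 3.2(d) and (C.2) thus give $|\zeta-\phi|\le Cs^2$. Then (C.3) gives $\|Gu\|\le Cs^2$, whence

$$\|\Pi^\perp u\|\le Cs^2n^{1/2}=C\delta.$$

The second bound in Proposition 3.2(d) now applies at $u$. It gives $|\nabla^2\psi(u)[e_1,e_1]|\le C\eta$ and $|\psi(u)|\le C(\eta+s^2\delta)\le C\eta$. Returning to (C.2), we get

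$$|\zeta-\phi|\le C\eta,\qquad \gamma(1-|u_1|^2)\le u^HGu\le C\eta.$$

For $u=v$ this proves (4.2).

If $C_*$ is large, then $|u_1|^2\ge1/2$. Thus $u/u_1$ belongs to the convex set

$$\mathcal C=\{y\in\mathbb C^r:y_1=1,\ \|\Pi^\perp y\|\le\omega\delta\}.$$

For $y\in\mathcal C$ and $h\ne0$ with $h_1=0$, Proposition 3.2(d), (C.1) and $|\zeta|\le C\eta$ give

$$\tfrac12\nabla^2\Phi(y)[h,h]\le-\tfrac12h^HGh+C\eta\|h\|^2\le(C\eta-\gamma/2)\|h\|^2<0.$$

So $\Phi$ is strictly concave on $\mathcal C$. Its critical point $v/v_1$ is its unique maximizer there, with value zero. Every global maximizer $u$ on the sphere has $\Phi(u)\ge0$ and $u/u_1\in\mathcal C$. It therefore lies in $\mathbb Cv$, which proves the first assertion. ∎

*Proof of Proposition 4.2.* Write $S=S(t(v))$. By (4.1) and Proposition 3.2(a), $Sv=0$.

Put $\hat v=\Pi v/\|\Pi v\|$. By (4.2) and (i), $\|v-\hat v\|\le C\delta$ and $|a(v)-a(\hat v)|\le Cs\delta$. Proposition 3.2(c), (4.2) and (iv) give

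$$S=-G+2\beta I-\frac{W(a(\hat v))}{2\kappa}+O(\eta).$$

For unit $h\in\operatorname{ran}\Pi$, estimate (iv) and $\beta\delta\le C\eta$ give

$$h^HW(a(\hat v))h=\langle a(h),a(\hat v)\rangle=4\kappa\beta|v^Hh|^2+O(\eta).$$

Consequently

$$S=-G+2\beta(I-vv^H)+R,\qquad \|R\|\le Cs^2,\qquad \|\Pi R\Pi\|\le C\eta.$$

Suppose $\gamma\le2\beta-C_*\eta$. Choose a unit $h\perp v$ in the span of $e_1,e_2$. Then $h^HSh\ge-\gamma+2\beta-C\eta>0$.

Suppose instead that $\gamma\ge\gamma_0:=2\beta+C_*\eta$. Since $\gamma_0=o(n^{-1/2})$, all diagonal entries of $G-\frac12\Pi^\perp G$ except the first are at least $\gamma_0$. For unit $h\perp v$, (4.2) gives

$$|h_1|^2\le1-|v_1|^2\le C\eta/\gamma_0.$$

Applying (C.1) to $R$ yields

$$h^HSh\le-\gamma_0(1-|h_1|^2)+2\beta+C\eta\le(C-C_*)\eta<0.$$

Together with $Sv=0$, this proves $S\preceq0$. ∎
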